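# A LOCAL BAHADUR REPRESENTATION FOR REGRESSION QUANTILES UNDER AN ARBITRARY DESIGN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $Y=\theta(X)+\varepsilon$, where $X$ has an arbitrary distribution $\mu$ on $R^d$. The error $\varepsilon$ is independent of $X$, has $\alpha$th quantile $0$, and has a density that is positive and Hölder continuous with exponent $\eta$ near $0$. Fix an order of smoothness $p>0$, and put $r=p/(2p+d)$ and $\nu=1+\min(\eta,1/2)$. A corrected local polynomial estimate of $\theta(x)$ is constructed from $n$ i.i.d. observations, without knowledge of $\mu$. At $\mu$-almost every $x$ where $\theta$ has smoothness $p$, it is shown to have a Bahadur representation with remainder almost surely $O((n^{-r}\sqrt{\log\log n})^{\nu})$. Where $\mu$ has a positive continuous density, the correction eventually vanishes, and one obtains the representation of Chaudhuri (1991), derivatives included, with $\log\log n$ in place of $\log n$. In general some correction is necessary: for a certain $\mu$ on the line, the ordinary local linear estimate has no such representation on a set of $\mu$-measure $1/2$.

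*Key words and phrases.* Regression quantiles, Bahadur representation, distribution-free estimation, singular designs, leverage.

## 1. Introduction

Consider i.i.d. pairs $(X_1,Y_1),(X_2,Y_2),\dots$ in $R^d\times R$ related by

$$Y_i=\theta(X_i)+\varepsilon_i .$$

The error $\varepsilon_i$ is independent of $X_i$ and has $\alpha$th quantile $0$, for a fixed $\alpha\in(0,1)$. The distribution $\mu$ of $X_i$ will be called the design. The usual estimate of the conditional quantile $\theta(x)$ fits a polynomial to the observations near $x$ under the loss

$$H_\alpha(t)=|t|+(2\alpha-1)t$$

of Koenker and Bassett (1978). Since this estimate is not linear, its theory rests on an approximation by a weighted sum of indicators, in the manner of Bahadur (1966).

The basic result is Theorem 3.3 of Chaudhuri (1991). Let $\theta$ have smoothness $p$, let the error density be positive and Hölder continuous with exponent $\eta$ near $0$, and put

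$$r=\frac{p}{2p+d},\qquad \nu=1+\min(\eta,\tfrac12).$$

He proved that the error of the approximation is almost surely $O((n^{-r}\sqrt{\log n})^\nu)$, provided that $\mu$ has near $x$ a positive density that is continuous at $x$. For $d=1$, Hong (2003) treated general kernels and losses and obtained the $(\log\log n)^{3/4}$ factor familiar from Kiefer (1967). Later versions are uniform in the point, the quantile level, the bandwidth or the underlying law, or allow dependent data [Kong, Linton and Xia (2010), Guerre and Sabbah (2012), Lee, Song and Whang (2015)]. All of these assume a design density.

That assumption excludes regressors that lie on an unknown surface or fractal, or that mix components of several dimensions. Local averages are known to be consistent without it [Stone (1977), Devroye (1981)], and distribution-free pointwise rates are known for them [Krzyżak and Pawlak (1987)]. A local average, however, cannot exploit high smoothness. For polynomial fits the difficulty is real. The local moment matrix may be nearly singular at infinitely many scales, and a single observation may then have a first order, nonlinear effect on the fit.

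In this paper the assumption on the design is removed. We construct an estimate of $\theta(x)$ that has a Bahadur representation with remainder $O((n^{-r}\sqrt{\log\log n})^\nu)$ *for every design, every dimension and every given order of smoothness*, at $\mu$-almost every $x$ (Theorem 3.3). The assumptions on $\theta$ and on the errors are no stronger than Chaudhuri's. Under his design condition the estimate eventually equals his, so his theorem is recovered with a smaller remainder (Theorem 3.4). We also show that the distribution-free statement is false for the ordinary estimate, even with an arbitrary function of the regressors and the signs as the leading term (Theorem 3.5).

## 2. Description of the estimates

Write $p=k+\gamma$, with $k$ a nonnegative integer and $0<\gamma\le1$. Let $\mathcal P$ be the space of polynomials on $R^d$ of degree at most $k$. Let $A$ be the set of multi-indices $u$ with $[u]=u_1+\dots+u_d\le k$, and put $s=\#A=\dim\mathcal P$. The coordinate vectors of $R^s$ are $e_u$, $u\in A$. We use $\|\cdot\|$ for the maximum norm on $R^d$, and $|\cdot|$ for Euclidean and operator norms.

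Fix $x\in R^d$. For $c\ge1$, let $\Theta_x(c,p)$ consist of the Borel functions $\theta$ for which some $\theta^*\in\mathcal P$ satisfies

$$|\theta(y)-\theta^*(y)|\le c\|y-x\|^p\qquad\text{for }\|y-x\|\le 1/c .$$

By Taylor's theorem, each of Chaudhuri's smoothness classes lies in such a class.

For a bandwidth $\delta>0$, put

$$C(x,\delta)=\{y:\|y-x\|\le\delta\},\quad S=S_n(\delta)=\{i\le n:X_i\in C(x,\delta)\},\quad N=N_n(\delta)=\#S .$$

Let $Z_i=(\delta^{-[u]}(X_i-x)^u)_{u\in A}$ and $\beta=(\delta^{[u]}D^u\theta^*(x)/u!)_{u\in A}$. Then $\theta^*(X_i)=\langle\beta,Z_i\rangle$ and $\beta_0=\theta(x)$. The *ordinary estimate* $\check\beta$ is a minimizer of $\sum_{i\in S}H_\alpha(Y_i-\langle b,Z_i\rangle)$. Here and below, ties are broken by any one fixed measurable rule.

Let $Q$ be the positive definite matrix with entries $2^{-d}\int_{[-1,1]^d}y^{u+v}\,dy$, $u,v\in A$. Let $L_0$ be the least integer exceeding $s|Q^{-1}|$.

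*Construction of $\hat\beta_u$.* Fix $u\in A$.

*Step 1.* For a positive integer $L$, consider the vectors $w\in[0,1]^S$ such that

$$w_i^2\langle b,Z_i\rangle^2\le\frac LN\sum_{j\in S}w_j^2\langle b,Z_j\rangle^2\qquad\text{for all }i\in S,\ b\in R^s. \tag{2.1}$$

This says that every row $w_iZ_i$ has leverage at most $L/N$. These vectors form a compact set that contains $0$ and is closed under coordinatewise maxima. It therefore has a greatest element $w(L)$. Put $G(L)=\{i\in S:w_i(L)=1\}$.

*Step 2.* From now on, let $L$ be the least integer $L\ge L_0$ for which the system

$$\sum_{i\in S}\ell_iZ_i=e_u,\qquad |\ell_i|\le L/N,\qquad \ell_i=0\ \text{ for } i\notin G(L) \tag{2.2}$$

has a solution. Let $(\ell_i)$ be the solution that minimizes $\sum\ell_i^2$, and write $w=w(L)$ and $G=G(L)$. These objects depend only on the $X_i$'s and $\delta$. If $N=0$ or there is no such $L$, put $L=\infty$, $\ell_i=0$ and $\hat\beta_u=0$.

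*Step 3.* Let $\tilde\beta$ minimize $\sum_{i\in S}w_iH_\alpha(Y_i-\langle b,Z_i\rangle)$.

*Step 4.* For real $v$, put

$$\Psi(v)=\sum_{i\in S}\ell_i\big[\alpha-I(Y_i\le\langle\tilde\beta+ve_u,Z_i\rangle)\big],$$

and define

$$\hat v=\begin{cases}0,&|\Psi(0)|\le sL/N,\\ \inf\{v>0:\Psi(v)\le0\},&\Psi(0)>sL/N,\\ \sup\{v<0:\Psi(v)\ge0\},&\Psi(0)<-sL/N,\end{cases}$$

with $\hat v=0$ if the relevant set is empty. The estimate is $\hat\beta_u=\tilde\beta_u+\hat v$. In particular, $\hat\beta_0$ estimates $\theta(x)$.

Our reference bandwidth balances $\delta^p$ against $N^{-1/2}$:

$$h_n=\inf\{\delta>0:\delta^{2p}N_n(\delta)\ge1\}.$$

Neither the estimate nor $h_n$ uses $\mu$, $c$ or the error density.

## 3. Main theorems

We impose one condition, which is Condition 3.2 of Chaudhuri (1991).

**CONDITION 3.1.** The errors have a density $f$. On a neighborhood of $0$, $f$ is positive and Hölder continuous with exponent $\eta\in(0,1]$.

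The linear term $W$ and the remainder $R$ are defined by

$$\hat\beta_u-\beta_u=W+R,\qquad W=[f(0)]^{-1}\sum_{i\in S}\ell_i\big[\alpha-I(Y_i\le\theta^*(X_i))\big]. \tag{3.1}$$

We write $W_n$ and $R_n$ when the bandwidth runs through a sequence $\delta_n$.

To describe the points at which the representation holds, put $m(x,\delta)=\mu(C(x,\delta))$ and

$$\pi(x,\delta)=\inf_{P\in\mathcal P}\mu\Big\{y\in C(x,\delta):|P(y)|\ge\frac{|P(x)|}{2s}\Big\}.$$

Both are nondecreasing in $\delta$, and $\pi\le m$. A point $x$ in the support of $\mu$ is *regular* if

$$\liminf_{\delta\to0}\frac{\pi(x,\tau\delta)}{\delta^{d\tau}\,m(x,\delta)^{1-\tau}}>0\qquad\text{for each }\tau=\tfrac12,\tfrac13,\dots. \tag{3.2}$$

A point $x$ is *flat* if $\delta^{-d}\mu(x+\delta E)$ converges, uniformly over Borel sets $E\subseteq[-1,1]^d$, to a fixed positive multiple of the Lebesgue measure of $E$. Chaudhuri's design condition implies flatness. By Lebesgue's differentiation theorem, almost every point for the absolutely continuous part of $\mu$ is flat.

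**THEOREM 3.1.** *For every probability measure $\mu$ on $R^d$ and every $k$, $\mu$-almost every point is regular. Every flat point is regular.*

The next theorem holds at every point and for every derivative. The design enters only through the observable numbers $N$ and $L$.

**THEOREM 3.2.** *Under Condition 3.1, there are positive constants $K$ and $\kappa$, depending only on $d,p,c,f$, with the following property. Let $\mu$, $x$, $u\in A$ and $\theta\in\Theta_x(c,p)$ be arbitrary. Put $\rho=\sqrt{t/N}+\delta^p$, and consider the implication*

$$L^2\rho^{\nu-1}\le\kappa\quad\Longrightarrow\quad |W|\le KL\rho\ \text{ and }\ |R|\le KL^4\rho^\nu. \tag{3.3}$$

(i) *For every $n$, every $t\ge2$ and every bandwidth determined by the $X_i$'s, (3.3) holds with conditional probability at least $1-2e^{-t}$ given the $X_i$'s.*

(ii) *Almost surely, for all large $n$, (3.3) holds with $t=\log\log n$ for all $\delta>0$ simultaneously.*

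**THEOREM 3.3 (Distribution-free local Bahadur representation).** *Assume Condition 3.1. Let $\mu$ be arbitrary, let $x$ be a regular point, let $\theta\in\Theta_x(c,p)$, and take $u=0$. Almost surely, for every sequence $\delta_n$ with $\delta_n/h_n$ bounded away from $0$ and $\infty$,*

$$\hat\beta_0-\theta(x)=[f(0)]^{-1}\sum_{i\in S}\ell_i\big[\alpha-I(Y_i\le\theta^*(X_i))\big]+R_n,$$

*where the linear term $W_n$ is $O(n^{-r}\sqrt{\log\log n})$ and*

$$R_n=\begin{cases}O\big([\log\log n]^{(1+\eta)/2}\,n^{-p(1+\eta)/(2p+d)}\big),&0<\eta<1/2,\\[2pt] O\big([\log\log n]^{3/4}\,n^{-3p/(4p+2d)}\big),&1/2\le\eta\le1.\end{cases}$$

*If $\delta_n=ah_n$ for a constant $a>0$, then also*

$$\lim_{y\to\infty}\limsup_n\sup_{\theta\in\Theta_x(c,p)}{\Pr}_\theta\big(n^r|W_n|+n^{\nu r}|R_n|>y\big)=0 .$$

The bandwidths in the first assertion may depend on all of the data.

**THEOREM 3.4.** *Assume Condition 3.1. Let $x$ be flat, $\theta\in\Theta_x(c,p)$ and $\delta_n=an^{-1/(2p+d)}$ with $a>0$. Put $Q_n=\mathrm E(Z_1Z_1^{\mathrm T}\mid X_1\in C(x,\delta_n))$. Almost surely, $\hat\beta_u=\check\beta_u$ for all $u\in A$ and all large $n$, and*

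$$\check\beta-\beta=[Nf(0)]^{-1}Q_n^{-1}\sum_{i\in S}Z_i\big[\alpha-I(Y_i\le\theta^*(X_i))\big]+O\big((n^{-r}\sqrt{\log\log n})^\nu\big).$$

**THEOREM 3.5.** *Assume Condition 3.1, and let $d=1$, $1<p\le2$ and $\theta=0$. There are a design $\mu$, a compact set $\mathcal K$ with $\mu(\mathcal K)=1/2$, and integers $n_j\to\infty$ with the following property. Let $x\in\mathcal K$, and suppose that $n\delta_n\to\infty$ and $\delta_n=O(n^{-1/(2p+1)})$ in probability. Then, for any functions $W_n'$ of $(X_i,I(Y_i\le0))_{i\le n}$, the ordinary local linear estimate satisfies*

$$\liminf_{n=n_j\to\infty}\Pr\big(|\check\beta_0-W_n'|>n^{-r}/\log n\big)>0 .$$

Theorem 3.5 covers Chaudhuri's bandwidths. At regular points it also covers those of Theorem 3.3, by Proposition 6.5.

## 4. Some further asymptotic results

In this section Condition 3.1 holds and $u=0$. The proofs use some estimates from Section 6. Put $\lambda_n=1/(nh_n^{2p+d})$, so that

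$$h_n^p=(n\lambda_n)^{-r}. \tag{4.1}$$

Let $F_i$ be the conditional distribution function of $Y_i-\theta^*(X_i)$ given $X_i$, and define

$$B_n=[f(0)]^{-1}\sum_{i\in S}\ell_i[\alpha-F_i(0)],\qquad \sigma_n^2=\alpha(1-\alpha)[f(0)]^{-2}\sum_{i\in S}\ell_i^2 .$$

The estimate is asymptotically normal, although the local moment matrix need not converge or be invertible.

**PROPOSITION 4.1.** *Let $x$ be regular, $\theta\in\Theta_x(c,p)$ and $\delta_n=ah_n$. Then $B_n$ and $\sigma_n$ are almost surely $O(n^{-r})$, and $(\hat\beta_0-\theta(x)-B_n)/\sigma_n$ converges weakly to the standard normal law.*

PROOF. By (6.3), $B_n=O(L\delta_n^p)$. By (2.2), $\sum\ell_i=1$, so $1/N\le\sum\ell_i^2\le L^2/N$. The first assertion follows from Proposition 6.5 and (4.1).

Given the $X_i$'s, $W_n-B_n$ is a sum of independent centered terms of size $O(L/N)$, with total variance $\sigma_n^2(1+o(1))$. Since $L/\sqrt N\to0$ almost surely, Lindeberg's theorem applies. Finally, Proposition 6.5 and (6.8) give $\sqrt N R_n=O(\lambda_n^\tau h_n^{p(\nu-1)}\log\log n)$ for every $\tau>0$. By (4.1), this tends to $0$ for small $\tau$. □

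Singularity of the design improves the bounds.

**PROPOSITION 4.2.** *If $\delta^{-d}m(x,\delta)\to\infty$, the almost sure bounds in Theorem 3.3 hold with $o$ in place of $O$. If $m(x,\delta)\ge\delta^{d_0+o(1)}$ as $\delta\to0$, where $d_0\ge0$, then under the assumptions of that theorem, almost surely,*

$$|W_n|\le n^{-p/(2p+d_0)+o(1)},\qquad |R_n|\le n^{-\nu p/(2p+d_0)+o(1)}.$$

PROOF. In the first case $\lambda_n\to\infty$ by (6.7), and we use (6.8) and (4.1). In the second case (6.1) gives $h_n\le n^{-1/(2p+d_0)+o(1)}$, and we use (6.8) with the bound $\lambda_n\le n^{d/(2p)}$ of Proposition 6.5. □

There is also a version whose constants do not depend on the design.

**PROPOSITION 4.3.** *Let $\delta_n=n^{-1/(2p+d)}$ and $\tau>0$. There are $K'$ and $n_0$, depending only on $\tau,d,p,c,f$, such that for every $n\ge n_0$ and every $\mu$ on $[0,1]^d$,*

$$\sup_{\theta\in\Theta_x(c,p)}{\Pr}_\theta\big(n^r|W_n|+n^{\nu r}|R_n|>K'\big)\le\tau$$

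*for all $x$ outside a set of $\mu$-measure at most $\tau$.*

PROOF. Partition $R^d$ into half-open cubes $J$ of side $\delta_n$, with a corner at the origin. At most $(2/\delta_n)^d$ of them meet $[0,1]^d$. Let $J^*$ be the union of $J$ and its neighbors, and fix $y\ge2$. From each of these cubes remove the set $\mathcal E(J,\{\mu(J^*)+\delta_n^d\}/y)$ of Proposition 6.1. The mass removed is at most $s(s+1)(3^d+2^d)/y$.

At a remaining point, $y\pi(x,\delta_n)\ge m(x,\delta_n)+\delta_n^d$. By (6.2) and Markov's inequality, for $n\ge n_0(y,d,p)$ we have $D\ge n\pi(x,\delta_n)/4$ and $N\le ynm(x,\delta_n)$ with probability at least $1-n^{-2}-1/y$. Here $D\le N$ is as in Proposition 6.2. On this event $L\le L_0+16sy^2$ and $N\ge n^{2r}/(4y)$. Apply Theorem 3.2(i) with $t=y$, and take $y$ large. □

## 5. Discussion and remarks

1. The closest earlier results are those of Chaudhuri (1991) and Hong (2003). For $d=1$ and smooth densities, the order in Theorem 3.4 is Hong's. We know of no earlier Bahadur representation for polynomial fits that holds for all designs. The results of Kong, Linton and Xia (2010), Guerre and Sabbah (2012) and Lee, Song and Whang (2015) are uniform in $x$, which ours are not. Chowdhury and Chaudhuri (2019) treat local constant fits with general covariates under small-ball conditions.

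2. Particular irregular designs have been studied for least squares. Bickel and Li (2007) consider manifolds, and Gaïffas (2005) considers densities that vanish or explode at a point. His lower bounds show that the rate $n^{-r}$ of Stone (1980) cannot be attained at every point of every design. Bandwidths of the type $h_n$ appear in Guerre (2000) and Gaïffas (2005).

3. Several ingredients are borrowed. Downweighting points of high leverage is classical [see Krasker and Welsch (1982)], and the form used in Step 1 comes from Cohen et al. (2015). Step 4 uses the idea of solving an orthogonal score equation for one coordinate, as in Belloni, Chernozhukov and Kato (2015). Theorem 3.1 extends the fact, used by Devroye (1981), that $\liminf\delta^{-d}m(x,\delta)>0$ almost everywhere. Its proof uses a leave-one-out argument, the shifted dyadic grids of harmonic analysis, and Hellinger sums in the spirit of Kakutani (1948).

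4. If $\mu$ is a point mass at $x$, then $N=n$, $L=L_0$ and $\hat\beta_0$ is a sample quantile. When $f$ has a bounded derivative near $0$, Theorem 3.2(ii) with $\delta=h_n$ gives $R_n=O((\log\log n/n)^{3/4})$. This is the exact order [Kiefer (1967)], so the bound $\rho^{3/2}$ in that theorem cannot be lowered. The same design shows why Theorem 3.3 is restricted to $u=0$: derivatives need not be identifiable. We do not determine exact constants, and $p$ is taken as given.

5. The proofs of Theorems 3.2–3.4 use the independence of $\varepsilon_i$ and $X_i$ only through (6.3) and the existence of conditional densities. They therefore cover errors with conditional $\alpha$th quantile $0$ and a conditional density satisfying $|f(q\mid y)-f(0\mid x)|=O((|q|+\|y-x\|^p)^\eta)$ near $(0,x)$. One then replaces $f(0)$ by $f(0\mid x)$, assumed positive.

## 6. Proofs of the main theorems

We use the following facts.

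**FACT 6.1.** There is an integer $j_0=j_0(d,k)\ge1$ such that, if a cube $J$ is cut into $2^{j_0d}$ equal cubes and $P\in\mathcal P$, then $|P|\ge\frac12\sup_J|P|$ throughout one of the pieces. Indeed, $\mathcal P$ is finite dimensional, so on the unit cube the Lipschitz constant of $P$ is at most a fixed multiple of $\sup|P|$.

**FACT 6.2** [Lemma 1 in Cohen et al. (2015)]. For any $N$ vectors $Z_i\in R^s$ and any $L>0$, (2.1) has a solution $w\in[0,1]^N$ with at most $sN/L$ coordinates different from $1$. Consequently $\#(S\setminus G(L))\le sN/L$.

**FACT 6.3** [see Stengle and Yukich (1989)]. The sections of a semialgebraic subset of a product of Euclidean spaces form a Vapnik–Chervonenkis (VC) class.

**FACT 6.4** [Vapnik's inequality; see Anthony and Shawe-Taylor (1993)]. Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$, and let a class of sets have shatter coefficients $\mathsf S(n)$. The probability that $\mu(E)-\mu_n(E)>y\sqrt{\mu(E)}$ for some $E$ in the class is at most $4\mathsf S(2n)e^{-ny^2/4}$.

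**FACT 6.5.** If $\chi$ is a sum of independent indicators, then $\Pr(\chi>2\mathrm E\chi+y)$ and $\Pr(\chi<\frac12\mathrm E\chi-y)$ are at most $e^{-y}$. This is Markov's inequality applied to $e^{\chi}$ and $e^{-\chi}$.

All suprema below are over jointly Borel families with Euclidean parameters, so they are measurable for the completed probability.

**PROPOSITION 6.1.** *For a cube $J$ and $t>0$, let $\mathcal E(J,t)$ be the set of $x\in J$ for which some $P\in\mathcal P$ satisfies $\mu\{y\in J:|P(y)|\ge|P(x)|/(2s)\}<t$. Then $\mu(\mathcal E(J,t))\le s(s+1)t$.*

PROOF. Write $\mathcal E=\mathcal E(J,t)$. For fixed $P$, the mass in the definition is upper semicontinuous in $x$. Hence $\mathcal E$ is relatively open, and countably many polynomials suffice to define it. We can thus choose a witness $P_x$ measurably for $x\in\mathcal E$.

Suppose that $\mu(\mathcal E)>0$, and draw $x_0,\dots,x_s$ independently from $\mu(\cdot\mid\mathcal E)$. The $s+1$ evaluations at these points are linearly dependent on $\mathcal P$. Let $i$ index a coefficient of largest modulus in such a dependence. Then $|P(x_i)|\le\sum_{j\ne i}|P(x_j)|$ for all $P\in\mathcal P$. In particular, $|P_{x_i}(x_j)|\ge|P_{x_i}(x_i)|/s$ for some $j\ne i$.

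For each fixed ordered pair $(i,j)$, this last event has probability at most $t/\mu(\mathcal E)$. Therefore $1\le s(s+1)t/\mu(\mathcal E)$. □

**PROOF OF THEOREM 3.1.** At a flat point, Fact 6.1 shows that both $\pi(x,\delta)$ and $m(x,\delta)$ are of exact order $\delta^d$. This gives (3.2). For the first assertion it suffices to treat one value of $\tau$.

*Step 1.* For $z_0\in\{0,1/3\}^d$, consider the dyadic system of cubes $z_0+2^{-j}(z+[0,1)^d)$, where $z\in\mathbb Z^d$ and $j\ge0$ is the generation. The lattices $2^{-j}\mathbb Z$ and $1/3+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$. Hence, if $6\delta<2^{-j}\le12\delta$, then $C(x,\delta)$ lies in a cube of generation $j$ of one of these $2^d$ systems.

Choose $j_1$ with $12\cdot2^{-j_1}\le\tau$, and put $j_2=j_0+j_1$ and $q=2^{j_2d}$. Call a dyadic cube $J$ *uneven* if one of its $q$ descendants $j_2$ generations down has mass less than $\mu(J)/(2q)$. With $|J|$ denoting volume, put

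$$\Phi(J)=|J|^\tau\mu(J)^{1-\tau}.$$

*Step 2.* Fix a cube $J_0$ of generation $0$. We claim that $\sum\Phi(J)<\infty$, where the sum is over the uneven dyadic subcubes of $J_0$.

Let $\mu(J)>0$, and let the $q$ descendants of $J$ carry fractions $y_1,\dots,y_q$ of its mass. Their values of $\Phi$ add up to $\Phi(J)q^{-\tau}\sum_l y_l^{1-\tau}$. By concavity, this is at most $\Phi(J)$. By strict concavity and compactness, it is at most $(1-\kappa_0)\Phi(J)$ when $J$ is uneven, where $\kappa_0=\kappa_0(q,\tau)>0$.

Let $\Phi_j$ be the sum of $\Phi$ over the subcubes of $J_0$ of generation $j$. The uneven cubes of that generation then contribute at most $(\Phi_j-\Phi_{j+j_2})/\kappa_0$. Summing over $j$ proves the claim.

*Step 3.* For uneven $J$, let $\mathcal E_J$ be the union of the sets $\mathcal E(J',\Phi(J))$ over the descendants $J'$ of $J$ that are $j_1$ generations down. Proposition 6.1 gives $\mu(\mathcal E_J)\le qs(s+1)\Phi(J)$. By Step 2 and the Borel–Cantelli lemma, almost every $x$ lies in only finitely many $\mathcal E_J$.

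Next, the maximal dyadic subcubes of $J_0$ with $\mu(J)<y|J|$ are disjoint, so their total mass is at most $y$. Letting $y\to0$ shows that $\inf_{J\ni x}\mu(J)/|J|>0$ for almost every $x$.

*Step 4.* Let $x$ lie in the support of $\mu$ and have both properties of Step 3 in every system. For small $\delta$, take $J\supseteq C(x,\delta)$ as in Step 1. Let $J'$ be its descendant $j_1$ generations down that contains $x$. Then $J'\subseteq C(x,\tau\delta)$.

If $J$ is uneven, then $x\notin\mathcal E_J$, and so $\pi(x,\tau\delta)\ge\Phi(J)$. Otherwise Fact 6.1, applied to $J'$, gives

$$\pi(x,\tau\delta)\ge\frac{\mu(J)}{2q}=\frac1{2q}\Big(\frac{\mu(J)}{|J|}\Big)^\tau\Phi(J).$$

Since $\Phi(J)\ge\delta^{d\tau}m(x,\delta)^{1-\tau}$, (3.2) follows. □

We next collect the tools for Theorem 3.2. Write $[z]_T=\max(-T,\min(z,T))$. Let $\mathcal G$ be the class of all functions $[\omega P]_1$ and $[P]_1I(\omega=1)$ on $R^d$, where $P\in\mathcal P$ and

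$$\omega=I(P_1=0)\,[\max(1,P_2)]^{-1/2}$$

for polynomials $P_1,P_2$ of degree at most $2k$. Define also

$$D=D_n(\delta)=\min_{P\in\mathcal P}\#\{i\in S:|P(X_i)|\ge|P(x)|/(2s)\}.$$

**PROPOSITION 6.2.** (a) *If $L<\infty$, there are $\omega$ as above and $g\in\mathcal G$ such that $w_i=\omega(X_i)$ and $\ell_i=(L/N)g(X_i)$ for $i\in S$.*

(b) *If $u=0$ and $D\ge1$, then $L\le L_0+4sN/D$.*

PROOF. (a) Put $\Sigma=\sum_jw_j^2Z_jZ_j^{\mathrm T}$, with pseudoinverse $\Sigma^+$. The largest $w_i'\in[0,1]$ such that $w_i'^2\langle b,Z_i\rangle^2\le(L/N)b^{\mathrm T}\Sigma b$ for all $b$ is

$$w_i'=I(Z_i\in\operatorname{range}\Sigma)\,\big[\max\{1,(N/L)Z_i^{\mathrm T}\Sigma^+Z_i\}\big]^{-1/2}.$$

We have $w'\ge w$, so $w'$ satisfies (2.1). Maximality gives $w'=w$. This has the required form, with $P_1(X_i)$ the squared distance from $Z_i$ to the range of $\Sigma$.

The constraints (2.2) are linear, so the minimization of $\sum\ell_i^2$ admits Lagrange multipliers. They give a vector $b$ with $\ell_i=[\langle b,Z_i\rangle]_{L/N}$ for $i\in G$.

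(b) Let $L'\ge\max(L_0,4sN/D)$ be an integer. By Fact 6.2, $G(L')$ omits at most $D/2$ subscripts. Hence, for every $b\in R^s$,

$$\frac{L'}N\sum_{i\in G(L')}|\langle b,Z_i\rangle|\ge\frac{L'}N\cdot\frac D2\cdot\frac{|b_0|}{2s}\ge\langle b,e_0\rangle .$$

The left side is the support function of the compact convex set $\{\sum_{i\in G(L')}\ell_iZ_i:|\ell_i|\le L'/N\}$. That set therefore contains $e_0$. □

**PROPOSITION 6.3.** *Almost surely, for all large $n$ and all $\delta>0$,*

$$\tfrac18nm(x,\delta)-4\log\log n\le N_n(\delta)\le8nm(x,\delta)+4\log\log n. \tag{6.1}$$

*Also, there is $c_0=c_0(d,k)$ such that, for $n\ge2$, with probability at least $1-n^{-2}$,*

$$D_n(\delta)\ge\tfrac12n\pi(x,\delta)-c_0\log n\qquad\text{for all }\delta>0. \tag{6.2}$$

PROOF. By the quantile transformation, we may take $N_n(\delta)=\#\{i\le n:V_i\le m(x,\delta)\}$ with i.i.d. uniform $V_i$. Apply Fact 6.5 with $y=3\log j$ to the counts $\#\{i\le2^j:V_i\le2^{-l}\}$, $0\le l\le j$. The failure probabilities are summable. Monotonicity in the sample size and in the level then gives (6.1).

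The sets in the definition of $\pi$ form a VC class by Fact 6.3, so their shatter coefficients grow polynomially. For (6.2), apply Fact 6.4 with $ny^2$ a large multiple of $\log n$, and use $y\sqrt{\mu(E)}\le\{\mu(E)+y^2\}/2$. □

Put $\xi_i=Y_i-\theta^*(X_i)$, let $F_i$ be its conditional distribution function given $X_i$, and set $\zeta_i(q)=I(\xi_i\le q)-F_i(q)$. By Condition 3.1, there are $\delta_0,t_0\in(0,1]$ and $c_1$, depending only on $c,p,f$, such that

$$|F_i(0)-\alpha|\le c_1\delta^p,\qquad \tfrac12f(0)\le F_i'(q)\le2f(0),\qquad |F_i'(q)-f(0)|\le c_1(|q|+\delta^p)^{\nu-1} \tag{6.3}$$

whenever $\|X_i-x\|\le\delta\le\delta_0$ and $|q|\le t_0$.

Let $U$ be a finite set of subscripts, determined by the $X_i$'s, with $\|X_i-x\|\le\delta_0$ for $i\in U$. Define

$$M(U)=\sup\Big|\sum_{i\in U\cap S_n(\delta)}g(X_i)\zeta_i(P(X_i))\Big|,$$

$$M(U,T)=\sup\Big|\sum_{i\in U\cap S_n(\delta)}g(X_i)\{\zeta_i([P(X_i)]_T)-\zeta_i(0)\}\Big|,$$

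where the suprema are over all $n$, $\delta$, $g\in\mathcal G$ and $P\in\mathcal P$.

**PROPOSITION 6.4.** *There is $c_2=c_2(d,k,f)$ such that, for $t\ge2$ and $0<T\le t_0$, each of the inequalities*

$$M(U)\le c_2\sqrt{t\,\#U},\qquad M(U,T)\le c_2\big(\sqrt{tT\,\#U}+t\big)$$

*fails with conditional probability at most $e^{-t}$ given the $X_i$'s.*

PROOF. Condition on the $X_i$'s. Before centering, the terms of $M(U,T)$ are the values at $(i,X_i,\xi_i)$ of

$$\varphi(i,y,\xi)=I(i\le n,\ \|y-x\|\le\delta)\,g(y)\{I(\xi\le[P(y)]_T)-I(\xi\le0)\}.$$

This expression is semialgebraic jointly in its arguments, in $n,\delta,x,T$, and in the coefficients of the polynomials. By Fact 6.3, these functions form a VC subgraph class with index bounded in terms of $d,k$. The class contains $0$ and has envelope $I(|\xi|\le T)$.

Put $\chi=\#\{i\in U:|\xi_i|\le T\}$. We use three results from van der Vaart and Wellner (1996). By their Theorem 2.6.7, the vectors $(\varphi(i,X_i,\xi_i))_{i\in U}$ can be covered by $(c'/y)^{c'}$ Euclidean balls of radius $y\sqrt\chi$, for $0<y<1$, where $c'=c'(d,k)$. By chaining (Corollary 2.2.5), the supremum of the corresponding Rademacher sums has, given the $\xi_i$'s, sub-Gaussian norm $O(\sqrt\chi)$. By symmetrization (Lemma 2.3.6), it follows that

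$$\big(\mathrm EM(U,T)^t\big)^{1/t}\le c''\sqrt t\,\big(\mathrm E\chi^{t/2}\big)^{1/t},\qquad c''=c''(d,k).$$

Fact 6.5 gives $(\mathrm E\chi^{t/2})^{2/t}\le2\mathrm E\chi+t$, and (6.3) gives $\mathrm E\chi\le4f(0)T\,\#U$. Markov's inequality for the $t$th moment now yields the second bound. The first follows in the same way with envelope $1$ and $\chi=\#U$. □

**PROOF OF THEOREM 3.2.** Steps 1–3 are deterministic.

*Step 1.* Let $K_0$ be a constant, to be fixed in Step 4, and put $K_1=1+2(c_1+K_0)/f(0)$. Assume that $L^2\rho^{\nu-1}\le\kappa$. For small $\kappa$ this implies

$$\rho\le1,\qquad N\ge t,\qquad \delta\le\delta_0,\qquad 8K_1L^2\rho\le t_0 .$$

Suppose that, for some $U\supseteq S$ and some $T\in[4K_1L^2\rho,\,8K_1L^2\rho]$,

$$M(U)\le K_0\sqrt{tN},\qquad M(U,T)\le K_0(\sqrt{tTN}+t). \tag{6.4}$$

We derive the conclusion of (3.3) from this. Since $\sum|\ell_i|\le L$, Proposition 6.2(a), (6.3) and (6.4) give

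$$|W|\le[f(0)]^{-1}\big(K_0L\sqrt{t/N}+c_1L\delta^p\big)\le K_1L\rho .$$

*Step 2.* Put $\Delta=\tilde\beta-\beta$, $\|b\|_w^2=N^{-1}\sum w_i^2\langle b,Z_i\rangle^2$ and $\rho_*=K_1\sqrt L\rho$. We claim that $\|\Delta\|_w\le\rho_*$.

Suppose not, and put $q_i=\rho_*\langle\Delta,Z_i\rangle/\|\Delta\|_w$. Then $\sum w_i^2q_i^2=N\rho_*^2$, and (2.1) gives $w_i|q_i|\le\sqrt L\rho_*\le t_0$. The convex function $v\mapsto\sum w_iH_\alpha(\xi_i-vq_i)$ has a minimum at $v=\|\Delta\|_w/\rho_*>1$. Its subgradients at $v=1$ are therefore nonpositive, so

$$0\ge\sum w_iq_i[I(\xi_i\le q_i)-\alpha]=\sum w_iq_i[F_i(q_i)-\alpha]+\sum w_iq_i\zeta_i(q_i).$$

By (6.3) and the monotonicity of $F_i$,

$$q_i[F_i(q_i)-\alpha]\ge\tfrac12f(0)|q_i|\min(|q_i|,t_0)-c_1\delta^p|q_i| ,$$

and here $\min(|q_i|,t_0)\ge w_i|q_i|$. Moreover, the numbers $w_iq_i/(\sqrt L\rho_*)$ are the values at $X_i$ of a member of $\mathcal G$. Using (6.4) and $\sum w_i|q_i|\le N\rho_*$, we obtain

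$$0\ge\tfrac12f(0)N\rho_*^2-c_1\delta^pN\rho_*-K_0\sqrt L\rho_*\sqrt{tN}.$$

Thus $\frac12f(0)\rho_*\le(c_1+K_0)\sqrt L\rho$, which contradicts the choice of $K_1$.

The claim, (2.1) and (2.2) now yield

$$\max_{i\in G}|\langle\Delta,Z_i\rangle|\le K_1L\rho,\qquad |\Delta_u|=\Big|\sum\ell_i\langle\Delta,Z_i\rangle\Big|\le K_1L^2\rho. \tag{6.5}$$

*Step 3.* Let $v_0=3K_1L^2\rho$ and $|v|\le v_0$, and now put $q_i=\langle\Delta+ve_u,Z_i\rangle$. By (6.5), $|q_i|\le T$ for $i\in G$. By (2.2), $\sum\ell_iq_i=\Delta_u+v$. Hence

$$\Psi(v)-f(0)(W-\Delta_u-v)=-\sum_{i\in G}\ell_i\{F_i(q_i)-F_i(0)-f(0)q_i\}-\sum_{i\in G}\ell_i\{\zeta_i(q_i)-\zeta_i(0)\}.$$

We have $\delta^p\le\rho\le T\le1$ and $\nu\le3/2$. By (6.3), the first sum is at most $2c_1LT^\nu$ in modulus. By (6.4), the second is at most $K_0L(\rho\sqrt T+\rho^2)\le2K_0LT^\nu$. So, for a constant $K_2$ not depending on $\kappa$,

$$\sup_{|v|\le v_0}|\Psi(v)-f(0)(W-\Delta_u-v)|\le K_2L^4\rho^\nu. \tag{6.6}$$

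The right side is at most $K_2\kappa L^2\rho$, while $|W-\Delta_u|\le2K_1L^2\rho$. If $\kappa<f(0)K_1/K_2$, it follows that $\Psi(v_0)<0<\Psi(-v_0)$.

Note that $R=\Delta_u+\hat v-W$. If $|\Psi(0)|\le sL/N$, apply (6.6) at $v=0$. Otherwise $\hat v$ lies in the closures of both $\{|v|\le v_0:\Psi(v)\le0\}$ and $\{|v|\le v_0:\Psi(v)\ge0\}$, and we apply (6.6) along each of these sets. In either case,

$$f(0)|R|\le K_2L^4\rho^\nu+sL/N .$$

Since $1/N\le\rho^2\le\rho^\nu$, this is the required bound.

*Step 4.* It remains to verify (6.4). For (i), apply Proposition 6.4 with $U=S$ and $T=4K_1L^2\rho$, both of which are determined by the $X_i$'s. Any $K_0\ge c_2$ will do.

For (ii), let $U_{j,l}$ be the largest of the nested sets $S_{2^j}(\delta')$, $\delta'\le\delta_0$, with at most $2^l$ elements, or the empty set if there is none. Apply Proposition 6.4, with $4\log j$ in place of $t$, to all $U_{j,l}$ with $0\le l\le j$ and all $T=2^{-l'}\le t_0$ with $0\le l'\le j$. The total failure probability is $O(j^{-2})$. Almost surely, therefore, all these bounds hold for large $j$.

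Now let $2^{j-1}<n\le2^j$ and $t=\log\log n$, and let $\delta$ satisfy the premise of (3.3). Since $N\ge t$, two applications of (6.1) give $N_{2^j}(\delta)\le645N$ for large $n$. So $S\subseteq U_{j,l}$ for some $l\le j$ with $2^l\le1290N$. Since $\rho\ge2^{-j}$, one of the numbers $2^{-l'}$ lies in the interval required of $T$. Finally, $4\log j\le5t$ for large $n$. Thus (6.4) holds with $K_0$ an absolute multiple of $c_2$. □

In what follows, $y_n\lesssim z_n$ means $y_n=O(z_n)$, with a constant that may depend on the sample path. Recall that $\lambda_n=1/(nh_n^{2p+d})$.

**PROPOSITION 6.5.** *Let $x$ be regular and $u=0$. Almost surely $1\lesssim\lambda_n\le n^{d/(2p)}$, and for every sequence $\delta_n$ as in Theorem 3.3 and every $\tau>0$,*

$$L\lesssim\lambda_n^\tau,\qquad \lambda_n^{-\tau}\lesssim Nh_n^{2p}\lesssim\lambda_n^\tau .$$

PROOF. Work on the event that (6.1) and (6.2) hold for all large $n$. Put $\Lambda(\delta)=\delta^{-d}m(x,\delta)$. Since $\pi(x,\tau\delta)\le m(x,\delta)$, (3.2) implies $\liminf_{\delta\to0}\Lambda(\delta)>0$. By (6.1), then, $h_n\lesssim n^{-1/(2p+d)}$. Also $h_n\ge n^{-1/(2p)}$, because $N_n(\delta)\le n$. These are the stated bounds on $\lambda_n$.

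By the definition of $h_n$ and right continuity, $N_n(h_n)\ge h_n^{-2p}$ and $N_n(h_n/2)<4^ph_n^{-2p}$. Since $h_n^{-2p}=nh_n^d\lambda_n\gtrsim n^{2r}$, (6.1) gives

$$\Lambda(h_n/2)\lesssim\lambda_n\lesssim\Lambda(h_n). \tag{6.7}$$

Choose $a\ge2$ with $h_n/a\le\delta_n\le ah_n$. Let $\tau\le\min(a^{-2},r)$ be the reciprocal of an integer. Applying (3.2) at $\delta=ah_n$, we get

$$h_n^d\Lambda(ah_n)^{1-\tau}\lesssim\pi(x,h_n/a)\le m(x,h_n/2)\lesssim h_n^d\lambda_n .$$

Together with (6.7), this shows that $\lambda_n\lesssim\Lambda(ah_n)\lesssim\lambda_n^{1+2\tau}$. Consequently

$$n\pi(x,\delta_n)\gtrsim h_n^{-2p}\lambda_n^{-\tau},\qquad nm(x,\delta_n)\lesssim h_n^{-2p}\lambda_n^{2\tau}.$$

By (4.1), $h_n^{-2p}\lambda_n^{-\tau}\gtrsim n^{2r}$, which dominates the logarithms in (6.1) and (6.2). Hence

$$h_n^{-2p}\lambda_n^{-\tau}\lesssim D\le N\lesssim h_n^{-2p}\lambda_n^{2\tau}.$$

Proposition 6.2(b) gives $L\lesssim\lambda_n^{3\tau}$. Since $\tau$ can be arbitrarily small and $\lambda_n\gtrsim1$, the proof is complete. □

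**PROOF OF THEOREM 3.3.** By Proposition 6.5, for every $\tau>0$,

$$L\lesssim\lambda_n^\tau,\qquad \rho\lesssim\sqrt t\,h_n^p\lambda_n^\tau=\sqrt t\,n^{-r}\lambda_n^{\tau-r}.$$

Take $t=\log\log n$. Choosing $\tau$ small shows that $L^2\rho^{\nu-1}\to0$. Theorem 3.2(ii) then gives, for every $\tau>0$,

$$|W_n|\lesssim\lambda_n^\tau h_n^p\sqrt{\log\log n},\qquad |R_n|\lesssim\lambda_n^\tau\big(h_n^p\sqrt{\log\log n}\big)^\nu. \tag{6.8}$$

Take $\tau<r$ and use (4.1) with $\lambda_n\gtrsim1$. This proves the almost sure assertions.

Now let $\delta_n=ah_n$ and fix $t$. The same calculation shows that, almost surely, $L^2\rho^{\nu-1}\to0$ and $\limsup(n^rL\rho+n^{\nu r}L^4\rho^\nu)<\infty$. These quantities do not involve $\theta$. By Theorem 3.2(i), the limit in the last assertion is at most $2e^{-t}$, and $t$ is arbitrary. □

**PROOF OF THEOREM 3.4.** Flatness gives $Q_n\to Q$. With (6.1), it also shows that $N$ is almost surely of exact order $n^{2r}$. Put $\hat Q=N^{-1}\sum_{i\in S}Z_iZ_i^{\mathrm T}$. Given $S$, the summands are bounded and i.i.d. with mean $Q_n$. By Hoeffding's inequality and the Borel–Cantelli lemma,

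$$|\hat Q-Q_n|=O(n^{-r}\sqrt{\log n})\quad\text{almost surely}.$$

In particular, $s|\hat Q^{-1}|\le L_0$ for large $n$.

For such $n$, $\langle b,Z_i\rangle^2\le s|b|^2\le L_0b^{\mathrm T}\hat Qb$, so $w(L_0)\equiv1$. The solution of $\sum\ell_iZ_i=e_u$ of least norm is $\ell_i=N^{-1}e_u^{\mathrm T}\hat Q^{-1}Z_i$, and it satisfies $|\ell_i|\le L_0/N$. Hence $L=L_0$, these are the weights of Step 2, and $\tilde\beta=\check\beta$.

Given the $X_i$'s, the $Y_i$'s have a joint density. So, almost surely, no member of $\mathcal P$ interpolates more than $s$ observations. Since $\check\beta$ is a minimizer, $\sum Z_i(\alpha-\iota_i)=0$ for some $\iota_i\in[0,1]$ that equal $I(Y_i\le\langle\check\beta,Z_i\rangle)$ at all nonzero residuals. As $\ell_i$ is linear in $Z_i$, it follows that $|\Psi(0)|\le sL_0/N$. Thus $\hat v=0$ and $\hat\beta_u=\check\beta_u$.

Theorem 3.2(ii), applied to each $u$, gives the representation with $\hat Q$ in place of $Q_n$, and bounds its linear term by $O(n^{-r}\sqrt{\log\log n})$. Replacing $\hat Q$ by $Q_n$ changes that term by $O(n^{-2r}\log n)$. This is negligible because $\nu\le3/2$. □

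**PROOF OF THEOREM 3.5.** The design will place, at a sequence of scales, a tight cluster of observations next to one isolated observation.

*Step 1.* Let $\mathcal K_0=[0,1]$. Suppose that $\mathcal K_{j-1}$ is a union of disjoint closed intervals of equal length. Cut them into cells of a common length $g_j$, let $M_j$ be the number of cells, and put

$$n_j=\lceil(j/g_j)^{2p+1}\rceil,\qquad N_j^*=n_j/(2M_j).$$

With the earlier stages fixed, $N_j^*/n_j^{2r}$ has a finite positive limit as $g_j\to0$. We can therefore take $g_j$ so small that

$$4^{j+1}\le N_j^*\le n_j^{2r}\log n_j .$$

Put $g_j'=g_j/n_j^2$. In a cell with midpoint $z$, keep the two closed intervals of length $g_j'/n_j$ with left endpoints $z$ and $z+g_j'$. The kept intervals form $\mathcal K_j$. Also place an atom of mass $1/n_j$ at $z+g_j'\sqrt{N_j^*}$. This atom lies outside $\mathcal K_j$, and both it and the two intervals lie in $[z,z+g_j/n_j]$.

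The atoms of stage $j$ have total mass $1/(2N_j^*)$, and these masses sum to less than $1/2$. Give $\mathcal K=\bigcap\mathcal K_j$ mass $1/2$, divided equally among the intervals of each stage. Put the remaining mass at the point $2$. This defines $\mu$. Counting the later atoms, each interval of $\mathcal K_j$ has mass $(1+o(1))N_j^*/(2n_j)$.

*Step 2.* Let $x\in\mathcal K$ and $n=n_j$. Since $n_j^{-1/(2p+1)}\le g_j/j$, we have $1/n_j\le\delta_n\le g_j/4$ with probability tending to $1$. The window then contains exactly the observations in the two intervals and at the atom of the cell of $x$.

Condition on the event that exactly one observation falls on this atom. Its probability tends to $e^{-1}$. Let $\varepsilon^*$ be the error of that observation. Each of the two intervals contains $(1+o_P(1))N_j^*/2$ observations. For $l=1,2$, let $V_l$ be the sum of $\alpha-I(\varepsilon_i\le0)$ over the $l$th interval, divided by $\sqrt{N_j^*}$.

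Parametrize a line by its values $v_1/\sqrt{N_j^*}$ at $z$ and $v_2/\sqrt{N_j^*}$ at $z+g_j'$. Uniformly for bounded $v$, it equals $(v_l+o(1))/\sqrt{N_j^*}$ on the $l$th interval and $v_2-v_1+o(1)$ at the atom. We use the identity [Knight (1998)]

$$\tfrac12\{H_\alpha(\varepsilon-q)-H_\alpha(\varepsilon)\}=-q[\alpha-I(\varepsilon\le0)]+\int_0^q\{I(\varepsilon\le y)-I(\varepsilon\le0)\}\,dy .$$

As $q\to0$, the integral has mean $(1+o(1))f(0)q^2/2$ and variance $O(|q|^3)$. Hence, up to a term free of $v$, half the criterion defining $\check\beta$ equals $\Gamma(v)+o_P(1)$, where

$$\Gamma(v)=\sum_{l=1}^2\{\tfrac14f(0)v_l^2-V_lv_l\}+\tfrac12H_\alpha(\varepsilon^*-v_2+v_1).$$

The sum of the integrals is convex in $v$, so the approximation is uniform on compact sets by the convexity lemma of Pollard (1991). The function $\Gamma$ is strongly convex with a fixed modulus, and its minimizer is $O_P(1)$. Every minimizer of the convex criterion is therefore within $o_P(1)$ of the minimizer of $\Gamma$.

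*Step 3.* Choose $y>0$ so small that $f$ is positive and bounded on $[0,y]$ and $y(1+f(0)/4)\le\min(\alpha,1-\alpha)$. By the central limit theorem, the event

$$\mathcal A_j=\{|V_1|\le y,\ |V_2|\le y,\ 0<\varepsilon^*\le y\}$$

has probability bounded away from $0$ for large $j$. On this event, $\Gamma$ is minimized at

$$v_l=(V_1+V_2)/f(0)+(-1)^l\varepsilon^*/2,\qquad l=1,2 .$$

Indeed, the argument of $H_\alpha$ vanishes there, and the subgradient condition reduces to $(V_1-V_2)/2+f(0)\varepsilon^*/4\in[\alpha-1,\alpha]$.

Thus, on $\mathcal A_j$,

$$\sqrt{N_j^*}\,(\check\beta_0-W_n')=\pm\varepsilon^*/2+\chi_j+o_P(1),$$

where the sign is determined by $x$ and $j$, and $\chi_j$ is a function of the $X_i$'s and the indicators $I(\varepsilon_i\le0)$. Given these variables, $\varepsilon^*$ has a density that is bounded on $(0,y]$, uniformly in $j$. So the probability that $\mathcal A_j$ occurs and the left side has modulus at most $(\log n_j)^{-1/2}$ tends to $0$. Since $\sqrt{N_j^*}\,n_j^{-r}/\log n_j\le(\log n_j)^{-1/2}$, the theorem follows. □
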